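# Relay Grover Search: Black-Box Minimum Finding in Optimal Time at Every Error Level and Its Application to Best Subset Selection

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The bisection Grover's search of Ma, Chen, Lu, and Zhong selects the best of $D=2^p$ models in expected time $O(\sqrt D\log^3D)$ at a fixed error level. For error probability $\varepsilon$, the best minimum-finding algorithms use $O(\sqrt{D\log(1/\varepsilon)})$ comparisons, but spend order $\log D$ further gates on each one. We remove this overhead. When a comparison and an elementary gate each count as one operation, our algorithm finds a minimizer of any loss in expected time $O(\min\{D,\sqrt{D\log(1/\varepsilon)}\})$, for all $0<\varepsilon\le1/3$. This order is optimal. The algorithm uses $O(\log D)$ qubits and only Hadamard and classical reversible gates. If the minimizer is unique, the time bound can be made to hold on every run, using $O(\log^3D)$ qubits and five single-qubit rotations. For linear regression with $n$ observations and unit-cost word arithmetic, we minimize the computed BIC in $O(np^2+\sqrt{2^p\log(1/\varepsilon)})$ expected operations, including all model fitting.

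**KEYWORDS:** Best subset selection; Gate complexity; Grover's algorithm; Minimum finding; Reversible counter; Small-error search

## 1. Introduction

Choosing a subset of $p$ predictors by an information criterion means minimizing a loss $g$ over $D=2^p$ candidates. Quantum search reduces the number of loss comparisons to about $\sqrt D$. The running time also depends on the confidence required and on the work done between comparisons.

In this article, we determine the running time in the comparison model up to a constant factor, jointly in $D$ and the error probability $\varepsilon\in(0,1/3]$. Throughout,
$$L=\ln(1/\varepsilon),\qquad T^\star=\min\{D,\sqrt{DL}\}.$$

**Background.** Ma et al. (2025) introduced bisection Grover's search (BGS) to select protein markers in CITE-seq data by the Bayesian information criterion (BIC). BGS repeatedly improves a benchmark subset and uses quantum counting to decide when to stop. With $T$ counting qubits, their Theorem 3.1 and Corollary 3.2 bound the error by $O(2^{-T}\sqrt D\log D)$, and each count takes time $O(2^T\log D)$. Their Theorem 3.3 gives expected time $O(\sqrt D\log^3D)$ with $O(\log D)$ qubits at a fixed error level.

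**Small error.** Stronger bounds are known. Dürr and Høyer (1996) find a minimum with $O(\sqrt D)$ comparisons and constant error. Buhrman et al. (1999) showed that search with error $\varepsilon$ has query complexity $\Theta(T^\star)$. Furrow (2008) and Wang and Ying (2024) obtained $O(\sqrt{DL})$ comparisons for minimum finding. These algorithms reflect all $p$ index qubits in every Grover iteration, so their time is $O(\sqrt{DL}\log D)$; see Wang, Xu, and Zhang (2026, Lemma 2.1).

**Few gates.** Grover (2002) and Arunachalam and de Wolf (2017) reduced the number of gates between queries. Briański et al. (2021) reached $O(\sqrt D)$ gates for one marked item and treated several marked items by hashing. Constant-error minimum finding in time $O(\sqrt D)$ follows routinely from their method, and repetition gives $O(L\sqrt D)$.

These two lines of work do not combine directly. The small-error method needs searches that succeed with certainty once the number of marked items has been guessed. It therefore relies on all marked sets of a given size behaving alike, a symmetry that partial reflections and hashing destroy.

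| Method | Time at error $\varepsilon$ |
|---|---|
| BGS, for fixed $\varepsilon$ | $O(\sqrt D\log^3D)$ |
| Small-error minimum finding | $O(\sqrt{DL}\log D)$ |
| Gate-efficient search, repeated | $O(L\sqrt D)$ |
| This article | $\Theta(\min\{D,\sqrt{DL}\})$ |

On the methodological side, we introduce relay Grover search (RGS). It checks a benchmark by passing a token through about $L$ blocks of candidates. The token stays in each block for a superposition of durations, and the corresponding amplitudes cancel if the block contains a better candidate. A reversible counter moves the token between blocks with a constant number of gates per step on average.

On the theoretical side, we prove that RGS takes optimal time and uses the same order of space as BGS. To our knowledge, this time bound is new even for small-error search. The gain over the better of the two middle rows of the table is $\min\{\log D,\sqrt L\}$ when $L\le D$.

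Arunachalam and de Wolf note that a real oracle may cost more than the gates being saved. For linear regression we address this objection. RGS seldom changes its high-order bits, so the amortized cost of fitting a model is also a constant number of arithmetic operations.

## 2. Methods

### 2.1. Overview

Let $g:\{0,1\}^p\to\mathbb R$ be accessible through the comparator
$$|i,w,r\rangle\longmapsto|i,w,r\oplus\mathbf 1\{g(i)<g(w)\}\rangle .$$
The first register holds the *candidate* and the second the *benchmark*. A state $i$ is *marked* if $g(i)<g(w)$.

*Time* is the total number of comparator calls, single-qubit measurements, and Hadamard, NOT, CNOT and Toffoli gates. A classical controller, which is not charged, chooses operations from earlier measurement outcomes. No quantum random access memory is used. Zero tests and increments on $m$ qubits take $O(m)$ gates, with scratch qubits that are always restored.

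For Section 4 we track a more demanding quantity. Fix $\kappa\ge0$ and number the candidate bits $1,\dots,p$, starting from the low-order end. An operation other than a call has *cost* $j^\kappa$ if the highest candidate bit it touches is bit $j$. All remaining operations have cost one. Cost equals time when $\kappa=0$, and implied constants depend only on $\kappa$.

We use amplitude amplification in the following form (Brassard et al. 2002). Suppose the good component of $A|0\rangle$ has norm $\sin\theta$, and let $r$ be odd. Then $r$ uses of $A$ or $A^\dagger$, separated by reflections about the good subspace and about $|0\rangle$, multiply that component by $\pm\sin(r\theta)/\sin\theta$. We call this *$r$-fold amplification*.

RGS alternates between proposing a benchmark and testing it, as in Wang and Ying (2024). The new ingredient is the test. The lemmas below are proved in Section A of the supplementary material.

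### 2.2. Proposing a Benchmark

Fix the upper $p-m$ candidate bits and consider the remaining $2^m$ states. The first lemma is essentially due to Briański et al. (2021), and it uses the isolation method of Valiant and Vazirani (1986). We prove it in the form needed for our cost measure.

**Lemma 2.1.** For $0\le k\le m$ there is a circuit $U_k$, called a *trial at scale $k$*, with $O(m+1)$ work qubits and cost
$$O\big((k+1)^{\kappa+1}2^{(m-k)/2}+m\big).$$
If fewer than $2^{k+1}$ of the $2^m$ states are marked, it returns each marked state with probability at least $2^{-k}/80$.

The *proposal* starts from any benchmark and takes $m=p$. For $k=p-1,\dots,0$ it performs $240(k+1)$ trials at scale $k$. It measures each result and adopts it as the benchmark if it is marked.

**Lemma 2.2.** The proposal has cost $O(\sqrt D)$, uses $O(p)$ qubits, and ends at a minimizer with probability at least $0.9$.

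### 2.3. Cancellation Within a Block

Let $N=4^\nu\le D$ with $\nu\ge1$. The upper $2\nu$ candidate bits form the *pointer*. They divide the states into $N$ blocks of size $2^b=D/N$. A block is *empty* if it contains no marked state.

**Lemma 2.3.** There is a circuit $E$ that preserves the pointer and acts on a workspace of $O(b+1)$ qubits, including the lower $b$ candidate bits, with the following properties.

1. Both $E$ and its controlled version have cost $O(2^{b/2})$.
2. If block $i$ is empty, then $E|0\rangle=|0\rangle$.
3. Otherwise there are $x_i\in[0,79/80]$ and a unit vector $|\chi_i\rangle\perp|0\rangle$ such that, with $y_i=\sqrt{1-x_i^2}$,
$$E|0\rangle=x_i|0\rangle-y_i|\chi_i\rangle,\qquad E|\chi_i\rangle=y_i|0\rangle+x_i|\chi_i\rangle. \tag{1}$$

Suppose that $E$ is applied until the workspace first returns to zero. For a nonempty block, the return amplitude is $x_i$ after one application and $-y_i^2x_i^{k-2}$ after $k\ge2$ applications. The generating function of the return amplitudes is therefore
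$$f_i(z)=\begin{cases}z,&\text{block } i\text{ empty},\\[2pt] z\,\dfrac{x_i-z}{1-x_iz},&\text{otherwise}.\end{cases} \tag{2}$$
Thus $f_i(1)=-1$ for every nonempty block, whatever the number and positions of its marked states. Moreover, with $\rho=161/160$ we have $1-x_i\rho\ge1/160$, so
$$f_i\text{ is analytic and }|f_i(z)|\le400\quad\text{on }|z|\le\rho. \tag{3}$$

The exact sign $f_i(1)=\pm1$ is an instance of the transducers of Belovs, Jeffery, and Yolcu (2024). Running such a process from a superposition of starting times comes from that work and from Belovs and Yolcu (2023). Their generic implementation has inverse-polynomial dependence on the precision; see also Belovs and Jeffery (2025). We obtain exponential precision by truncating a product of power series in its total degree, an idea that Sherstov (2013) used for robust polynomials.

### 2.4. The Relay Test

Different branches leave a block at different times, so the pointer must be incremented under quantum control. An ordinary incrementer uses order $\log N$ gates in every step, which is too many when the blocks are small.

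We instead serve higher digits less often, as in the oblivious simulations of Pippenger and Fischer (1979) and Vitányi (1985). To preserve interference, a carry must take a time independent of when it begins, and it must leave no record afterward.

**The counter.** Write the pointer in base four, with digits $c_0,\dots,c_{\nu-1}$ starting from the low-order end. Put
$$W=2^{10}N,\qquad K=4W,\qquad J=W/2^\nu .$$
Add an activity bit $a$, port bits $P_0,\dots,P_\nu$, offset bits $o_0,\dots,o_{\nu-1}$, and a register $\ell$ modulo $16J$. Write $o=\sum_do_d2^d$. In every branch exactly one of the conditions $a=1$, $P_0=1,\dots,P_\nu=1$, $\ell\ne0$ will hold. That condition gives the location of the *token*.

The ticks of each level are numbered from zero. For $d<\nu$, *tick $e$ of level $d$* consists of three operations.

- (a) If $P_d=1$, add one to $c_d$ modulo four.
- (b) If $c_d=0$, exchange the values $(1,0,0)$ and $(0,1,e\bmod2)$ of $(P_d,P_{d+1},o_d)$.
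- (c) If $e$ is odd, perform tick $(e-1)/2$ of level $d+1$.

A tick of level $\nu$ advances $(P_\nu,\ell)$ along the cycle
$$\cdots\to(0,-2)\to(0,-1)\to(1,0)\to(0,1)\to(0,2)\to\cdots$$
and fixes all other values. Every tick is a permutation of basis states, and the schedule is fixed in advance.

**The test.** Prepare $\ell$ in uniform superposition on $\{-J,\dots,-1\}$ and $o$ in uniform superposition on $\{0,\dots,2^\nu-1\}$. Prepare one more qubit $q$ in $|+\rangle$, and set all other registers except the benchmark to zero. For $s=0,\dots,K-1$, *step $s$* is as follows.

1. If $a=q=1$, apply $E$.
2. Measure the projector onto "the workspace is zero and $q$ is in $|-\rangle$". Reject if this outcome occurs.
3. If the workspace is zero, swap $a$ and $P_0$.
4. Perform tick $s$ of level zero.

The conditions in items 1 and 3 are coherent controls.

At the end, measure the projector onto the state that agrees with the initial state except that $\ell$ is uniform on $\{1,\dots,4J\}$. Accept if this outcome occurs, and reject otherwise.

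Say that the token *enters* the counter when item 3 moves it from $a$ to $P_0$. It is *released* in step $s$ if $P_0=1$ at the end of that step.

**Lemma 2.4.**

1. From $\ell=-j$ and offset $o$, the token is first released in step $2^\nu(j+1)+o-2$, with pointer and offset zero.
2. If it enters in step $s$ with offset zero and pointer $i<N-1$, it is released in step $s+\Delta_i$, provided the test lasts that long. The offset is then zero and the pointer is $i+1$. Here $\Delta_i=2^{r+1}-2$, where $r$ is the number of trailing digits of $i$ equal to three.
3. If it enters in step $s<K$ with offset zero and pointer $N-1$, then after the last step the pointer is zero, $o=s\bmod2^\nu$, and $\ell=4J-\lfloor s/2^\nu\rfloor$.

**Lemma 2.5.** The relay test has cost $O(\sqrt{DN})$ and uses $O(p)$ qubits. Its acceptance amplitude is exactly $1/2$ if no state is marked. Otherwise the amplitude has absolute value at most $e^{-2N}$.

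Lemmas 2.1, 2.3 and 2.5 apply to any marking rule that can be evaluated at constant cost.

### 2.5. RGS Algorithm

**Algorithm 1** Relay Grover search

> **Input:** A comparator for $g$ and an error level $\varepsilon\in(0,1/3]$.
>
> **Initialization:** Let $N$ be the least power of four with $N\ge L$. If $N>D$, scan all states in binary order and return the best.
>
> **repeat**
> (a) Obtain a benchmark $w$ from the proposal.
> (b) Run the relay test on $w$ with $N$ blocks.
> **until** the test accepts.
>
> **Output:** $w$.

## 3. Theoretical Analysis

We first give the error and complexity of RGS, then a matching lower bound and two worst-case versions. The proofs are in Section B of the supplementary material.

**Theorem 3.1 (Estimation error of RGS).** For every loss $g$, with ties allowed, and every $\varepsilon\in(0,1/3]$, the output of Algorithm 1 satisfies
$$\mathbb P\big(g(w)>\min g\big)\le\varepsilon .$$

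**Theorem 3.2 (Time and space complexity).** Algorithm 1 has expected time
$$O\Big(\min\big\{D,\sqrt{D\log(1/\varepsilon)}\big\}\Big)$$
and uses $O(\log D)$ qubits. The same bound holds for its expected cost, for every fixed $\kappa$.

**Remark.** Within the time $O(\sqrt D\log^3D)$ that BGS uses for a fixed error level, RGS attains error $\exp(-\log^6D)$. It needs no condition on the initial benchmark.

**Theorem 3.3 (Optimality).** Suppose a quantum algorithm finds the minimizer of every injective loss with error at most $\varepsilon\le1/3$. Then it makes $\Omega(T^\star)$ comparator calls in expectation on some such loss.

This is the lower bound of Buhrman et al. (1999), adapted to comparisons and expected cost. Together, the three theorems show that the expected time complexity of minimum finding is $\Theta(T^\star)$.

**Corollary 3.4 (Small-error search).** Given an oracle for a subset of $\{0,1\}^p$, one can decide whether the subset is empty in worst-case time $O(T^\star)$ with $O(\log D)$ qubits. The answer is always correct for the empty set. For any other set it is wrong with probability at most $\varepsilon$.

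**Theorem 3.5 (Worst-case time).** Suppose, as in Ma et al. (2025), that the minimizer is unique. Then it can be found with error at most $\varepsilon$ in time $O(T^\star)$ on every run, using $O(\log^3D)$ qubits. In addition to the gates of Section 2.1, the algorithm uses at most five single-qubit rotations, whose angles depend only on $D$ and $\varepsilon$.

## 4. Application

Consider Gaussian linear regression with response $\mathbf y$, predictors $\mathbf x_1,\dots,\mathbf x_p\in\mathbb R^n$, and unknown variance. Assume that these $p+1$ vectors are linearly independent. Minimizing BIC is then equivalent to minimizing
$$g(\mathcal A)=\lambda^{|\mathcal A|}\,\mathrm{RSS}(\mathcal A),\qquad\lambda=n^{1/n}.$$

We now dispense with the oracle. We count as one operation each reversible word operation $|u,v,r\rangle\mapsto|u,v,r\oplus(u\circ v)\rangle$, possibly controlled by one bit. Here $\circ$ is an arithmetic operation, a copy or a comparison, under any fixed deterministic rounding rule. The constant $\lambda$ is supplied with the data.

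Define records $R_p,\dots,R_0$ as follows. The record $R_p$ consists of the Gram matrix of $(\mathbf y,\mathbf x_1,\dots,\mathbf x_p)$ and the scalar one. To obtain $R_{j-1}$ from $R_j$:

- If $j\notin\mathcal A$, delete the row and column of $\mathbf x_j$.
- If $j\in\mathcal A$, take the Schur complement of the diagonal entry of $\mathbf x_j$ and multiply the scalar by $\lambda$.

This takes $O(j^2)$ operations. The *computed criterion* is the product of the two numbers in $R_0$. It depends only on the data and $\mathcal A$, and it equals $g(\mathcal A)$ in the absence of rounding.

Furnival (1971) shared elimination steps in this way to enumerate all regressions at constant amortized cost. RGS retains that saving together with the quantum speedup.

**Theorem 4.1 (Best subset selection).** In this word model, a minimizer of the computed criterion can be found with probability at least $1-\varepsilon$ in
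$$O\Big(np^2+\sqrt{2^p\log(1/\varepsilon)}\Big)$$
expected operations, using $O(p^3)$ words of quantum memory.

By comparison, small-error minimum finding with a fresh Gaussian elimination for each comparison has $p^3\sqrt{2^p\log(1/\varepsilon)}$ as its second term.

## 5. Conclusion

At every error level, minimum finding can be carried out with the optimal order of comparisons and a constant number of gates per comparison. In linear regression, the arithmetic needed to fit the models can be amortized as well.

Our results are asymptotic and assume ideal gates. The constants are large, and we report no experiments. We leave open whether the space in Theorem 3.5 can be reduced to $O(\log D)$ for all $\varepsilon$, and whether Theorem 4.1 has an analogue for logistic regression.

## Supplementary Materials

### A. Proofs of the Lemmas

**Proof of Lemma 2.1.**

*One marked string.* First suppose that exactly one string $u^\star\in\{0,1\}^\mu$ is marked. Write $\mu=\mu_0+4H$ with $0\le\mu_0\le3$. Let $A_0$ apply Hadamard gates to the first $\mu_0$ bits.

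For $1\le j\le H$, consider the circuit that applies Hadamard gates to the next four bits and then applies $A_{j-1}$. Let $A_j$ be its three-fold amplification, with the reflection about zero taken on the first $\mu_0+4j$ bits. Later bits are read by the oracle but never changed.

Suppose these later bits agree with $u^\star$, and let $\alpha_j$ be the absolute amplitude of $u^\star$ produced by $A_j$. Then $\alpha_0=2^{-\mu_0/2}$ and
$$\alpha_j=3\frac{\alpha_{j-1}}4-4\Big(\frac{\alpha_{j-1}}4\Big)^3=\frac34\alpha_{j-1}\Big(1-\frac{\alpha_{j-1}^2}{12}\Big).$$
These numbers do not depend on $u^\star$. They satisfy $\alpha_j\le(3/4)^j$, and hence
$$\alpha_H\ge\alpha_0(3/4)^H\Big(1-\frac1{12}\sum_{j\ge0}(9/16)^j\Big)\ge\frac14(3/4)^H .$$

Apply $r$-fold amplification to $A_H$, where $r$ is the largest odd integer at most $1/\alpha_H$. Since $1/3\le r\arcsin\alpha_H\le\pi/2$, the success probability is at least $\sin^2(1/3)>1/10$.

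*Isolation.* Put $h=\min\{k+2,m\}$ and $\mu=m-h$. Write a state as $(v,u)$, with $v$ in the lowest $h$ bits. Choose a uniform binary $h\times\mu$ Toeplitz matrix $M$ and an independent uniform vector $c$. Their $O(m)$ seed bits are prepared by Hadamard gates and then used only as controls. The values $Mu+c$ over $\mathbb F_2$ are uniform and pairwise independent.

Run the preceding search on the set $\{(Mu+c,u)\}$. To do so, initialize $v=c$. Before and after each Hadamard gate on $u_j$, add $u_j$ times column $j$ of $M$ to $v$. This maintains $v=Mu+c$ at every oracle call.

If $h=k+2$, a given marked state is the only marked state in this set with probability at least
$$2^{-h}(1-2^{k+1-h})=2^{-k-3}.$$
If $h=m<k+2$, the set is a single uniform point, and the same lower bound holds. Multiplying by $1/10$ gives the claimed probability.

*Cost.* A gate on $u_j$, with its updates of $v$, costs $O((h+1)^{\kappa+1}j^\kappa)$. The cost $C_j$ of $A_j$ therefore satisfies
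$$C_j\le3C_{j-1}+O\big((h+1)^{\kappa+1}j^{\kappa+1}\big),$$
so $C_H=O((h+1)^{\kappa+1}3^H)$. Since $r\le4(4/3)^H$, the total cost is $O((h+1)^{\kappa+1}4^H+m)$. Finally, $h\le k+2$ and $4^H\le2^{(m-k)/2}$. ∎

**Proof of Lemma 2.2.** Let $t$ be the number of marked states. It never increases, and initially $t<2^p$.

Suppose that scale $k$ begins with $t<2^{k+1}$. As long as $t\ge2^k$, the first $2^k$ states in a fixed ordering by increasing loss are all marked. A trial returns one of them with probability at least $1/80$, after which $t<2^k$. Thus scale $k$ fails to reach $t<2^k$ with probability at most $e^{-3(k+1)}$.

These probabilities sum to less than $0.1$, and success at scale zero means $t=0$. The total cost is
$$O\Big(\sum_k(k+1)^{\kappa+2}2^{(p-k)/2}\Big)+p^{O(1)}=O(\sqrt D).$$
The registers are reset and reused after each trial. ∎

**Proof of Lemma 2.3.** Take $m=b$ in Lemma 2.1. All trials share one register, and we record their outcomes in a counter, as in the compression method of Low and Wiebe (2018). For $k=0,\dots,b$, do the following.

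1. Apply $U_k$.
2. Increment the counter if the candidate is marked.
3. Apply $U_k^\dagger$.
4. Increment the counter if the shared register is nonzero.

The counter has modulus greater than $2(b+1)$, so it never wraps around. Starting from zero, the component with counter zero is $\beta|0\rangle$, where $\beta=\prod_k(1-\pi_k)$ and $\pi_k$ is the probability that $U_k$ returns a marked state.

For an empty block, $\beta=1$. For a block with $t\ge1$ marked states, the scale $k=\lfloor\log_2t\rfloor$ has $\pi_k\ge1/80$, so $0\le\beta\le79/80$.

Let $U$ be this circuit together with a Hadamard gate on an extra coin qubit. Let $Z$ change the sign when the counter is nonzero and the coin is one. Then $V=U^\dagger ZU$ is a reflection, and
$$x:=\langle0|V|0\rangle=1-2\cdot\tfrac12(1-\beta^2)=\beta^2 .$$
If $x=1$, then $V|0\rangle=|0\rangle$. Otherwise write $V|0\rangle=x|0\rangle+y|\chi\rangle$ with $y=\sqrt{1-x^2}$. The identity $V^2=I$ gives $V|\chi\rangle=y|0\rangle-x|\chi\rangle$. Hence $E=(2|0\rangle\langle0|-I)V$ has properties 2 and 3.

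To control $E$, it suffices to control $Z$ and the last reflection. The cost is
$$O\Big(\sum_{k=0}^b(k+1)^{\kappa+1}2^{(b-k)/2}\Big)+(b+1)^{O(1)}=O(2^{b/2}).\qquad∎$$

**Proof of Lemma 2.4.** Operations (a) and (b) of level $d$ do nothing unless the token is at $P_d$ or $P_{d+1}$. Its motion is described by two rules.

*Carrying.* Suppose the token is at $P_d$, with $d<\nu$ and $o_d=0$, at the start of tick $e$ of level $d$.

If $c_d\ne3$, the digit increases and the token is still at $P_d$ at the end of the tick.

If $c_d=3$, the digit becomes zero, $o_d$ becomes $e\bmod2$, and the token moves to $P_{d+1}$. It is there at the start of tick $\lfloor e/2\rfloor$ of level $d+1$. For odd $e$ this is immediate. For even $e$, the exchange in tick $e+1$ does nothing because $o_d=0$.

*Returning.* Suppose $c_d=0$ and the token is at $P_{d+1}$ at the end of tick $e'$ of level $d+1$. This is also the end of tick $2e'+1$ of level $d$. The exchange in tick $2e'+2+o_d$ of level $d$ moves the token to $P_d$ and clears $o_d$. This happens before level $d+1$ ticks again.

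For part 1, the token reaches $P_\nu$ in tick $j-1$ of level $\nu$. Applying the returning rule $\nu$ times gives the release step
$$2^\nu(j-1)+\sum_{d<\nu}2^d(2+o_d)=2^\nu(j+1)+o-2 .$$

For part 2, the carrying rule clears the $r$ trailing digits, stores $o=s\bmod2^r$, and increments $c_r$ in tick $\lfloor s/2^r\rfloor$ of level $r$. Applying the returning rule $r$ times clears the offset and gives the release step
$$2^r\lfloor s/2^r\rfloor+(s\bmod2^r)+2(2^r-1)=s+\Delta_i .$$

For part 3, the carry passes through every digit and stores $o=s\bmod2^\nu$. The token reaches $\ell=1$ in tick $\lfloor s/2^\nu\rfloor$ of level $\nu$. It advances once in each later tick, and the last tick of that level has number $4J-1$. ∎

**Proof of Lemma 2.5.** We follow the unnormalized component on which no rejection has occurred.

*One block.* While the token is in the counter, the workspace and $q$ are in $|0\rangle|+\rangle$, and items 1 and 2 do nothing. If the token is released in step $\sigma$ with pointer $i$, it moves to $a$ in step $\sigma+1$. The applications of $E$ begin in step $\sigma+2$.

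For an empty block, the token enters the counter after one application, with amplitude one. For a nonempty block, (1) shows that items 1 and 2 act as
$$|0\rangle|+\rangle\mapsto\frac{1+x_i}2|0\rangle|+\rangle-\frac{y_i}{\sqrt2}|\chi_i\rangle|1\rangle,\qquad
|\chi_i\rangle|1\rangle\mapsto\frac{y_i}{\sqrt2}|0\rangle|+\rangle+x_i|\chi_i\rangle|1\rangle .$$
In both cases, the amplitude of entering the counter in step $\sigma+1+k$ is the coefficient of $z^k$ in $(z+f_i(z))/2$.

*All blocks.* By Lemma 2.4(2), the counter then adds the fixed delay $\Delta_i$ and retains no information about $k$. Consequently, if the first release occurs in step $\sigma$, the amplitude of leaving the last block in step $\sigma+k<K$ is $F_k$, where
$$F(z)=\sum_kF_kz^k=z^\Lambda\prod_{i=0}^{N-1}\frac{z+f_i(z)}2,\qquad \Lambda=N+\sum_{i<N-1}\Delta_i .$$
At most $N/4^r$ pointer values have $r$ trailing threes, so $\Lambda\le N+\sum_{r\ge0}2^{r+1}N/4^r=5N$.

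By Lemma 2.4(1), the $W$ initial values of $(\ell,o)$ correspond bijectively to a set $\mathcal I\subset[0,2W)$ of first release steps. By Lemma 2.4(3), the $K$ values of $(\ell,o)$ in the accepting state correspond bijectively to the steps $0,\dots,K-1$ at which the last block may be left. The acceptance amplitude is therefore
$$\frac1{\sqrt{WK}}\sum_{\sigma\in\mathcal I}\ \sum_{k<K-\sigma}F_k=\frac12F(1)+\xi,\qquad|\xi|\le\frac12\sum_{k>2W}|F_k| . \tag{4}$$

If every block is empty, then $F(z)=z^{\Lambda+N}$ and $\Lambda+N\le2W$. The amplitude is exactly $1/2$.

Otherwise $F(1)=0$ by (2). By (3) and Cauchy's estimate, $|F_k|\le400^N\rho^{5N-k}$. Hence
$$|\xi|\le80\cdot400^N\rho^{-2043N}\le80e^{-6.7N}\le e^{-2N}.$$

*Cost.* Items 1–3 cost $O(2^{b/2})$ per step. Level $d<\nu$ ticks $K/2^d$ times. Its operations (a) and (b) involve a constant number of bits and cost $O((b+2d+2)^\kappa)$.

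Level $\nu$ ticks $K/2^\nu$ times at cost $O(\nu)$ each. Indeed, its tick is an increment of $\ell$ controlled by $P_\nu=0$, followed by the three-cycle $(0,0)\to(1,0)\to(0,1)\to(0,0)$.

The counter thus costs $O(K(b+1)^\kappa)$ in total. Preparation and the final measurement cost $p^{O(1)}$. The sum is $O(N2^{b/2})=O(\sqrt{DN})$, and all registers together have $O(p)$ qubits. ∎

### B. Proofs of the Main Results

**Proof of Theorems 3.1 and 3.2.** Note that $L\le N<4L$ and $N\ge4$.

Suppose $N>D$. The scan makes no error. It flips candidate bit $j$ only $O(D/2^j)$ times. When the benchmark is updated, each bit that must change has been flipped in the candidate since the previous update. The cost is therefore $O(D\sum_jj^\kappa2^{-j})=O(D)$. This is $O(T^\star)$ because $L>D/4$.

Now suppose $N\le D$. By Lemmas 2.2 and 2.5, each round accepts with probability at least $0.9/4>1/5$, so the expected number of rounds is at most five. Each round costs $O(\sqrt{DN})=O(T^\star)$ and reuses the same $O(p)$ qubits.

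Given that a round is reached, it accepts a nonminimizer with probability at most $e^{-4N}$. The total error is at most $5e^{-4N}\le e^{-N}\le\varepsilon$. ∎

**Proof of Theorem 3.3.** Identify the states with $0,\dots,D-1$. For $x\in\{0,1\}^{D-1}$, define
$$g_x(0)=0,\qquad g_x(i)=(-1)^{x_i}i\quad(i\ge1).$$
This loss is injective, and its minimizer is zero exactly when $x=0$. For $i<j$, we have $g_x(i)<g_x(j)$ exactly when $x_j=0$. The entries of the comparator are therefore polynomials of degree at most one in $x$.

Let $Q$ be the expected number of calls on $g_0$. Consider the probability of returning zero after at most $6Q$ calls. It is a polynomial in $x$ of degree at most $12Q$ (Beals et al. 2001). Averaging over strings of weight $t$ gives a univariate polynomial $\Phi(t)$ of degree $d\le12Q$. Markov's inequality and correctness give
$$1/2\le\Phi(0)\le1,\qquad0\le\Phi(t)\le\varepsilon\quad(t=1,\dots,D-1).$$

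A polynomial that lies in $[0,1]$ at $0,\dots,D-1$ and changes by at least $1/6$ between zero and one has degree $\Omega(\sqrt D)$ (Nisan and Szegedy 1994). This proves the theorem when $L$ is bounded. We may also assume $d\le(D-2)/2$, since otherwise $d=\Omega(D)$.

Coppersmith and Rivlin (1992) proved that a polynomial of degree $d\le m/2$, bounded in absolute value by one at $m+1$ consecutive integers, is bounded by $c_1e^{c_2d^2/m}$ on the interval they span. Here $c_1$ and $c_2$ are absolute constants.

Apply this on $[1,D-1]$. By Chebyshev's extremal inequality, $|\Phi(0)|$ exceeds the maximum on that interval by a factor of at most $e^{2d/\sqrt{D-2}}$. Thus
$$\frac12\le c_1\varepsilon\exp\Big(\frac{c_2d^2}{D-2}+\frac{2d}{\sqrt{D-2}}\Big).$$
For $L$ above an absolute constant, this forces $d=\Omega(\sqrt{DL})$. ∎

**Proof of Corollary 3.4.** If $N>D$, scan all states. Otherwise we first remove the intermediate measurements from the relay test.

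Write $K=2^\mu$ and add counters $r_1,\dots,r_\mu$ modulo four, initially zero. Replace item 2 by an increment of $r_1$ controlled by the rejection projector. After every $2^d$ steps, for $1\le d<\mu$, increment $r_{d+1}$ if $r_d\ne0$. When several such updates are due, perform them in increasing order of $d$. This adds $O(K)$ gates and $O(p)$ qubits.

Expand the evolution according to the rejection projectors. On the branch with no rejection, all counters remain zero. On any other branch, consider the aligned interval of $2^d$ steps containing the first rejection. The counter $r_d$ is zero at the start of this interval. By induction on $d$, it is incremented once or twice during the interval. In particular, $r_\mu\ne0$ at the end.

Include the initial preparation, and finish by undoing the preparation of the accepting state. This gives a unitary circuit $Y$ of size $O(\sqrt{DN})$ with
$$\langle0|Y|0\rangle=\tfrac12\ \text{ if nothing is marked},\qquad|\langle0|Y|0\rangle|\le e^{-2N}\ \text{ otherwise}. \tag{5}$$
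Apply three-fold amplification and answer "empty" on outcome zero. This outcome has probability one in the first case and at most $9e^{-4N}\le\varepsilon$ in the second. ∎

**Proof of Theorem 3.5.** The scan handles bounded $p$ and the case $N>D$. In the remaining case we construct a proposal whose success probability is known in advance, append $Y$, and amplify.

*Step 1: An ideal proposal.* Divide the states into *cells* of size $B$ according to their upper bits. Take $B=1$ if $N\ge p^2$. Otherwise let $B$ be the least power of two with $B\ge p^2$. Order the $M=D/B$ cells by their minimum loss, breaking ties by cell index.

The benchmark will always be a best state of its cell, and we start from a uniformly random cell. A cell precedes the benchmark's cell exactly when it contains a state $i$ satisfying the following rule:

- $g(i)\le g(w)$, if its index is smaller than that of the benchmark's cell;
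- $g(i)<g(w)$, otherwise.

Once the two indices have been compared, this marking rule takes $O(1)$ calls and gates to evaluate.

Let $G$ be the ordinary Grover operation on cells. It changes the sign of the preceding cells and then applies the reflection $S$ about the uniform state. For $k=\log_2M-1,\dots,0$, perform $240(k+1)$ trials as follows.

1. Apply $G^\tau$ to the uniform state, where $2\tau+1$ is the largest odd integer at most $\sqrt{M/2^{k+1}}$.
2. Measure a cell and find its best state exhaustively.
3. Adopt that state if its cell precedes the benchmark's cell.

If $R$ cells precede the benchmark's cell, a trial returns one of them with probability $\sin^2\big((2\tau+1)\arcsin\sqrt{R/M}\big)$, and all $R$ are equally likely. For $2^k\le R<2^{k+1}$, the angle lies in $[1/(3\sqrt2),\pi/2]$. The trial then achieves $R<2^k$ with probability at least $1/40$. As in Lemma 2.2, the proposal succeeds with probability $\pi_0\ge0.9$.

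The process $R$ starts uniformly, and its transition probabilities do not involve $g$. Since the minimizer is unique, success is the event that $R=0$ at the end. Hence $\pi_0$ depends only on $M$.

Defer all measurements, using fresh registers for successive cells and benchmarks. This takes $O(p^3)$ qubits. The circuit contains $O(p^2)$ runs $G^\tau$, with $O(\sqrt M)$ Grover operations in total, and $p^{O(1)}$ other operations.

*Step 2: Implementing the runs.* Put $\eta=e^{-4N}$. If $B=1$, implement $G$ directly. The time is $O(p\sqrt D)=O(\sqrt{DN})$.

Otherwise $N<p^2$. Let $E$ be the circuit of Lemma 2.3 for the cells and the marking rule above. It takes time $O(p)$, including the comparison of indices.

For a run with $\tau\ge1$, let $W'$ be a power of two with $W'\ge\tau$. Prepare an ordinary binary counter $\ell$, large enough not to wrap around, uniformly on $\{-W'+1,\dots,0\}$. Repeat the following unitary step $4W'$ times.

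1. If $0\le\ell<\tau$, apply $E$.
2. If $0\le\ell<\tau$ and the workspace is zero, apply $S$ to the cell register.
3. If the workspace is zero, increment $\ell$.

The cell register changes only when the workspace is zero. The operators $\mathbf F_k$ for completing the $\tau$ stages in exactly $k$ steps therefore have generating function
$$\mathbf F(z)=\big(S\,\mathrm{diag}(f_i(z))\big)^\tau .$$
By (2) and (3), $\mathbf F(1)=G^\tau$ and $\|\mathbf F_k\|\le400^\tau\rho^{-k}$, for every benchmark.

Project onto zero workspace and onto $\ell$ uniform on $\{\tau,\dots,\tau+4W'-1\}$. The resulting operator is
$$A=\frac1{2W'}\sum_{\sigma=0}^{W'-1}\ \sum_{k\le4W'-\sigma}\mathbf F_k .$$
Thus $\|A-G^\tau/2\|\le\zeta$ for some $W'=O(\tau+\log(1/\zeta))$.

Now use oblivious amplitude amplification (Berry et al. 2015). Apply the circuit, its inverse, and the circuit again, separated by reflections about the final and initial states of the auxiliary registers. Up to sign, this replaces $A$ by
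$$3A-4AA^\dagger A=G^\tau+O(\zeta).$$
After undoing the preparation of the final auxiliary state, we have implemented $G^\tau$ with the auxiliary registers restored, up to norm error $O(\sqrt\zeta)$.

Take $\zeta=(\eta/p^2)^2$. The whole proposal then has norm error $O(\eta)$. Each step takes time $O(p)$, so the total time is
$$O\big(p\sqrt M+p^3(N+\log p)\big)+p^{O(1)}=O(\sqrt D).$$

*Step 3: Amplification.* Apply $Y$ with the proposed benchmark. Also rotate a fresh qubit so that it equals one with probability $4\sin^2(\pi/10)/\pi_0<1$. Call an outcome good if this qubit is one and the work registers of $Y$ are zero.

By (5), a good outcome with the correct benchmark has probability $\sin^2(\pi/10)+O(\eta)$. A good outcome with an incorrect benchmark has probability at most $\eta$. Five-fold amplification therefore returns the minimizer with probability $1-O(\eta)$.

Since $\eta\le\varepsilon$, running the construction with a small constant multiple of $\varepsilon$ gives the required error. The time is $O(\sqrt{DN})=O(T^\star)$, and the rotation or its inverse is used five times. ∎

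**Proof of Theorem 4.1.** Compute $R_p$ in $O(np^2)$ operations. Run Algorithm 1 on the computed criterion, keeping the records $R_{p-1},\dots,R_0$ of the current candidate in quantum memory. They occupy $O(p^3)$ words.

The record $R_j$ depends only on candidate bits $j+1,\dots,p$. Consider an operation, other than a call, whose highest candidate bit is $j$. Before it, uncompute $R_0,\dots,R_{j-1}$ in that order. After it, recompute them in the reverse order. This takes $O(j^3)$ word operations.

Because the records are deterministic functions of the candidate, the uncomputation is exact even under rounding. The simulation therefore preserves all amplitudes and measurement probabilities.

Store the benchmark's criterion whenever a candidate is adopted. A comparator call then takes $O(1)$ operations on $R_0$ and the stored value. Apart from $O(np^2+p^3)$ operations of initialization, the total is at most a constant times the cost of Algorithm 1 with $\kappa=3$. Theorems 3.1 and 3.2 complete the proof. ∎
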